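\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Max-Flow Min-Cut Theorem for Multi-Source Version Age with Contact Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $n$ nodes is considered in which $s$ nodes are sources, and information spreads by contact mobility: two nodes meet and instantly share their newest versions of every source. Each pair of nodes has an arbitrary budget on its average contact rate. The contact times may be coordinated in any stationary way that is independent of the source updates. We determine the order of the best Version Age-of-Information (VAoI) that such budgets guarantee. The average age of a source at a node is at least the update rate divided by twice the minimum cut between them. We show that on every connected network, one schedule meets this bound for all source--node pairs at once, within a factor $O(\log\log s)$ that does not depend on $n$ or on the budgets. We also construct networks in which every schedule loses a factor $\Omega(\log\log s)$. For one source the factor is at most $4$. When all nodes are sources, a deterministic periodic timetable gives an $O(\log\log n)$ guarantee in every time window, and not only on average. The main tool is a decomposition of an arbitrary weighted graph into a tree of single-source networks that can all operate together with congestion $3$. Finally, we show that a convex program gives the optimal weighted sum of age and mobility cost within a factor $O(\sqrt{\log\log s})$, which is tight for this program.
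\end{abstract}

\section{Introduction}

Vehicles, robots and sensors often learn about each other only when they meet. Meetings cost energy and travel, so it is important to know how much freshness a given amount of mobility can buy.

Freshness is commonly measured by the Age-of-Information \cite{kaul}, or by the Version Age-of-Information (VAoI) \cite{yates}, which counts the updates that a node has missed. For links driven by independent Poisson processes, VAoI obeys a recursion over subsets \cite{yates} and is a first passage percolation time \cite{fpp}. Rings with non-Poisson updates are treated in \cite{nonpoisson}, and nodes that exchange positions in \cite{exchange}. Scheduling has been studied for single-hop links, where the optimal age is governed by the activation frequencies \cite{talak}, for multi-hop networks \cite{multihop}, and for a mobile agent on a graph \cite{agent}. Recurring two-way calls among many sources also appear in perpetual gossiping \cite{perpetual}.

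Our starting point is the work of Hasan and Arafa \cite{hasan}, who introduced \emph{contact mobility}: pairs of nodes meet according to independent Poisson processes, and both keep the newer version. They observe that contacts then act as extra gossip links. For one source and symmetric rates, they bound the age and balance it against a mobility cost. That cost depends only on how often nodes meet. The age also depends on when they meet. A node that visits several others on one trip makes the same number of contacts as on separate trips, but can spread a version much further.

This leads to the following question: {\it given only how often each pair of nodes may meet, how fresh can the network be?} We show that the answer is given by minimum cuts. For one source, this is a short consequence of the arborescence packing theorem of Bang-Jensen, Frank and Jackson \cite{bfj}. The difficulty lies with many sources, which must share the same contacts while working on different time scales. Dividing the budget among the sources loses a factor $s$. Serving each scale of connectivity separately incurs the logarithmic loss familiar from survivable network design \cite{gb}. We prove that the true worst-case loss is $\Theta(\log\log s)$. To our knowledge, no such characterization was known.

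\section{System Model}

Let $G$ be a connected simple graph on a set $\N$ of $n\ge2$ nodes. Its edges are the pairs that can meet, and edge $e$ has a \emph{budget} $\mu_e>0$, which is the mobility rate $\lambda^m_{\{i,j\}}$ of \cite{hasan}. There are $s\ge1$ sources among the nodes. Source $r$ updates itself according to a Poisson process of rate $\lambda_r$. The VAoI of source $r$ at node $j$ is the number of versions by which $j$ lags behind $r$, and $\tilde v_{r,j}$ denotes its stationary mean. As in \cite{hasan}, a contact takes no time. In a contact, both nodes obtain the newer of their two versions of every source.

A \emph{schedule} is a stationary, locally finite, random collection of contacts on the time axis that is independent of the source updates. Simultaneous contacts are allowed and are performed in a specified order. A schedule is \emph{feasible} if the expected number of contacts on $e$ per unit time is at most $\mu_e$, for every $e$. Independent Poisson contacts form one example. A periodic timetable with a uniformly random phase is another. Slowing a schedule by a factor $\beta$ divides its contact rates by $\beta$ and multiplies its ages by $\beta$.

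For node sets $X,Y$, let $\mu(X,Y)$ be the total budget of the edges between them, and let $\partial X$ be the set of edges leaving $X$. The minimum cut between two nodes is
\begin{equation}
\kappa(i,j)=\min\{\mu(\partial X):\ i\in X,\ j\notin X\}.
\end{equation}
We write $\kappa_B$ for the same quantity in another weighted graph $B$. Note that $\kappa(i,k)\ge\min\{\kappa(i,j),\kappa(j,k)\}$.

\section{Cut-Set Framework \& Main Results}

A \emph{journey} from $i$ to $j$ is a walk from $i$ to $j$ whose edges are contacted in order. Define
\begin{equation}\label{eq:a}
a(i,j)=\int_0^\infty\Prob\big(\text{no journey $i\to j$ within }[0,t]\big)\,dt,
\end{equation}
with $a(i,i)=0$. This is the mean time needed to carry information from $i$ to $j$, starting at a fixed instant. By stationarity, it is also the mean time elapsed since the start of the latest completed journey. The versions that $j$ lacks are those generated during that time, so
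\begin{equation}
\tilde v_{r,j}=\lambda_r\,a(r,j).
\end{equation}
Every journey crosses a minimum cut. Hence the probability in \eqref{eq:a} is at least $1-t\kappa(i,j)$, and integration gives the following.

\begin{proposition}[Cut-set bound]\label{prop:cut}
Every feasible schedule satisfies $\tilde v_{r,j}\ge\lambda_r/(2\kappa(r,j))$ for all sources $r$ and nodes $j\ne r$.
\end{proposition}

Our main results show exactly how close to this bound one can get. Let
\begin{equation}
g(s)=\log_2\log_2(4s),
\end{equation}
so that $g(1)=1$. Below, $C$ and $c$ are positive absolute constants, which we have not optimized.

\begin{theorem}[Achievability]\label{thm:upper}
For every network and every set of $s$ sources, there is a feasible schedule such that
\begin{equation}
\tilde v_{r,j}\le C\,g(s)\,\frac{\lambda_r}{\kappa(r,j)}
\end{equation}
for all sources $r$ and all nodes $j\ne r$ simultaneously.
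\end{theorem}

\begin{theorem}[Converse]\label{thm:lower}
For all $s\ge1$ and $n\ge\max\{s,2\}$, there is a network with $n$ nodes, $s$ sources and unit budgets in which every feasible schedule has
\begin{equation}
\tilde v_{r,j}\ge c\,g(s)\,\frac{\lambda_r}{\kappa(r,j)}
\end{equation}
for some source $r$ and some node $j\neq r$.
\end{theorem}

\begin{theorem}[Timetables]\label{thm:periodic}
Every network has a deterministic periodic timetable within its budgets such that, for all $i\ne j$, every closed time interval of length $C\,g(n)/\kappa(i,j)$ contains a journey from $i$ to $j$.
\end{theorem}

Under Theorem~\ref{thm:periodic}, node $j$ never lacks a version of $i$ that is older than $Cg(n)/\kappa(i,j)$. Theorem~\ref{thm:lower} with $s=n$ shows that this order cannot be improved in general, even on average.

The proofs of the three theorems are in the Appendix. We now present the two tools behind them.

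The first is a known result \cite{bfj}. Let $D$ be a directed multigraph with root $x$, in which every other node has in-degree at least its out-degree. For every integer $K\ge1$, there are $K$ arc-disjoint arborescences directed away from $x$, not necessarily spanning, such that each node $y$ belongs to at least $\min\{K,k_y\}$ of them. Here $k_y$ is the maximum number of arc-disjoint paths from $x$ to $y$.

\begin{lemma}\label{lem:tree}
Let $B$ be an undirected multigraph with weights $\mu_b$, let $x$ be one of its nodes, and let $K>0$. There is a random tree $F$ in $B$ containing $x$ such that, for all edges $b$ and nodes $y\ne x$,
\begin{equation}
\Prob(b\in F)\le\frac{2\mu_b}{K},\quad
\Prob(y\in F)\ge\min\Big\{1,\frac{\kappa_B(x,y)}{K}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
If the data are rational, scale them to integers. Replace $b$ by $\mu_b$ arcs in each direction, and choose one of the $K$ arborescences uniformly. Real data follow by taking limits, since there are finitely many trees.
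\end{proof}

A \emph{$K$-sweep} draws a new such tree and contacts its edges once each, in order of depth. It delivers what $x$ knows to every node of the tree.

\begin{proposition}[One source]\label{prop:one}
If $s=1$, there is a schedule with $\tilde v_{r,j}\le2\lambda_r/\kappa(r,j)$ for all $j\ne r$, in which the contacts on each edge $e$ form a Poisson process of rate $\mu_e$.
\end{proposition}

\begin{proof}
Let $K=\max_{j\neq r}\kappa(r,j)$, and perform $K$-sweeps from $r$ at Poisson rate $K/2$. Node $j$ is refreshed at a Poisson rate of at least $\kappa(r,j)/2$. Edge $e$ is contacted at a Poisson rate of at most $\mu_e$. Add independent Poisson contacts to use the remaining budget.
\end{proof}

The second tool reduces a general network to a tree of single-source networks.

\begin{lemma}[Decomposition]\label{lem:dec}
There are a rooted tree $T$ on $\N$, a weight $w_y>0$ on the edge above each non-root node $y$, and, for each non-leaf node $x$, a weighted multigraph $B_x$ on $x$ and its children, called a \emph{block}, such that:
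\begin{enumerate}
\item[(a)] $\kappa_{B_x}(x,y)\ge w_y$ for every child $y$ of $x$.
\item[(b)] Every edge of the path in $T$ between $i$ and $j$ has weight at least $\kappa(i,j)/7$.
\item[(c)] One can simultaneously route, for every edge $b$ of every block, a flow equal to its weight $\mu_b$ between its ends in $G$, with total load at most $3\mu_e$ on each edge $e$.
\end{enumerate}
\end{lemma}

A Gomory--Hu tree \cite{gh} records all minimum cuts exactly, but the flows that realize its edges may overlap heavily. Lemma~\ref{lem:dec} gives up a constant factor and makes all the stars of the tree usable together. It is similar in spirit to hierarchical routing decompositions \cite{racke}. Its congestion is constant because only connectivity to the center of each block is required.

\section{Age Scaling with Coordinated Contacts}

Proposition~\ref{prop:one} keeps the Poisson law and the rate of every pair's contacts. It changes only the dependence between pairs.

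Consider the symmetric model of \cite{hasan}, with one source of update rate $\lambda_0$, $n$ other nodes, and contact rate $\lambda/f(n)$ for every pair. The contacts alone give $\kappa=n\lambda/f(n)$, and therefore
\begin{equation}
\tilde v_{0,j}\le\frac{2\lambda_0 f(n)}{\lambda n}.
\end{equation}
Source pushes and gossip can only lower this value. For $f(n)$ of order $n$, $\ln n$ and $1$, the bounds in \cite{hasan} are $O(\ln n)$, $O((\ln n)^2/n)$ and $O((\ln n)/n)$. Each loses its factor $\ln n$ at no extra mobility cost.

The gain can be much larger on sparse networks. On a path with unit budgets and a source at one end, independent Poisson contacts give age $(n-1)\lambda_0$ at the other end. Coordinated contacts give at most $2\lambda_0$.

\subsection{Contact Mobility vs.~One-Way Gossip}

With independent Poisson timing and one source, a contact is equivalent to two opposite gossip links. For the cut-set theorem, it matters that the two directions have the same budget. On directed networks the theorem fails by a polynomial factor, already for $s=1$.

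Li and Laekhanukit \cite{li} construct arbitrarily large $n$-node digraphs with a root $r$, terminals, arc costs $c_e$, and capacities $\mu_e$ that support a unit flow from $r$ to each terminal. In these digraphs, every subgraph that connects $r$ to all terminals costs $\Omega(n^{0.0418})\sum_ec_e\mu_e$. Treat the $\mu_e$ as budgets for one-way transmissions, and suppose that $a(r,j)\le L/\kappa(r,j)\le L$ for every terminal $j$. The arcs used during $[0,2L]$ reach each terminal with probability at least $1/2$, and have expected cost at most $2L\sum_ec_e\mu_e$. Take the union of $\lceil\log_2(4n)\rceil$ independent samples. It reaches all terminals with probability at least $3/4$, and costs at most twice its mean with probability at least $1/2$. Hence $L=\Omega(n^{0.0418}/\log n)$.

\section{Mobility Cost Optimization}

We now extend the cost function of \cite{hasan} to general networks. Let $c_e\ge0$ be the cost of one contact on $e$, let $\omega_{rj}\ge0$ be the importance of source $r$ to node $j\neq r$, and let $\alpha\in(0,1)$. Let $J^*$ be the infimum of
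\begin{equation}
\alpha\sum_{r,j}\omega_{rj}\,\tilde v_{r,j}+(1-\alpha)\sum_ec_e\mu_e
\end{equation}
over all budgets and all feasible schedules. Compare it with
\begin{equation}\label{eq:program}
J_{\rm cut}=\inf_{\mu>0}\ \alpha\sum_{r,j}\frac{\omega_{rj}\lambda_r}{2\kappa(r,j)}+(1-\alpha)\sum_ec_e\mu_e .
\end{equation}
This is a convex program, since $\kappa(r,j)$ is a minimum of linear functions of $\mu$.

\begin{corollary}
For every instance,
\begin{equation}
J_{\rm cut}\le J^*\le\sqrt{2Cg(s)}\;J_{\rm cut},
\end{equation}
and $J^*\le2J_{\rm cut}$ if $s=1$. For every $s$, there are instances with $J^*\ge\sqrt{c\,g(s)}\,J_{\rm cut}>0$.
\end{corollary}

\begin{proof}
The first inequality is Proposition~\ref{prop:cut}. Suppose that the cut-set bound is achievable within a factor $\gamma$. Multiplying any $\mu$ by $\sqrt\gamma$ gives a schedule in which both terms of \eqref{eq:program} grow by at most $\sqrt\gamma$. We may take $\gamma=2Cg(s)$, or $\gamma=4$ if $s=1$.

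For the last claim, take the network of Theorem~\ref{thm:lower} and put $\beta=\sqrt{c\,g(s)}$. By rescaling time, no schedule has all rates below $\beta$ and all ages below $\beta\lambda_r/\kappa(r,j)$, where $\kappa$ refers to unit budgets. The achievable vectors of ages and rates form a convex set, because schedules can be mixed. A separating hyperplane therefore gives nonnegative $\omega_{rj}$ and $c_e$, not all zero, for which $J^*$ is at least $\beta$ times the objective of \eqref{eq:program} at $\mu\equiv1$. In particular $J^*>0$, and hence $J_{\rm cut}>0$.
\end{proof}

\section{Conclusion}

When contacts can be coordinated, minimum cuts determine the version age that a mobility budget can buy. The worst-case gap to the cut-set bound is $\Theta(\log\log s)$ for $s$ sources, whatever the size of the network. The model assumes central planning and instantaneous contacts of unlimited capacity. Travel times and limits on the data exchanged per contact are natural next steps.

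\section*{Appendix}

We first prove the decomposition lemma, then the two achievability theorems, and finally the converse.

\subsection{Proof of Lemma~\ref{lem:dec}}

A \emph{region} is a triple $(S,x,\ell)$, where $x\in S\subseteq\N$ and $\ell$ assigns to each $e\in\partial S$ a number $\ell_e\in[2\mu_e,3\mu_e]$, such that
\begin{equation}\label{eq:region}
\ell(Y,\N\setminus S)\le2\mu(Y,S\setminus Y)\quad\text{for all }Y\subseteq S\setminus\{x\}.
\end{equation}
The whole network, with any root, is a region. We show how to partition $S\setminus\{x\}$ into smaller regions, and then recurse.

\emph{Step 1: A balanced flow.} By \eqref{eq:region} and the max-flow min-cut theorem, there is a flow $f$ in $G[S]$ with $|f_e|\le2\mu_e$, in which each $e\in\partial S$ injects $\ell_e$ at its end in $S$ and $x$ absorbs everything. Choose such a flow minimizing
\begin{equation}\label{eq:excess}
\sum_e\big(|f_e|-\mu_e\big)^+ .
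\end{equation}
Removing cycles does not increase \eqref{eq:excess}, so we take $f$ acyclic. Decompose it into paths that follow the flow to $x$, and regard each path as starting with the edge of $\partial S$ that injects it.

Write $f(i,j)=-f(j,i)$ for the flow from $i$ to $j$. For each edge $ij$ of $G[S]$, draw an arc $i\to j$ if $f(i,j)<\mu_{ij}$, and likewise in the other direction. Call the strongly connected components of this digraph \emph{cells}. Every cell $\Gamma$ has three properties.

(i) Edges inside $\Gamma$ have $|f_e|\le\mu_e$. Indeed, suppose that $f(i,j)>\mu_{ij}$ with $i,j\in\Gamma$. Moving a small amount of flow from this edge to a simple directed path from $i$ to $j$ keeps the flow feasible and lowers \eqref{eq:excess}.

(ii) Every $e\in\partial\Gamma$ carries at least $\mu_e$. If $e\in\partial S$, it carries $\ell_e$. Otherwise $|f_e|<\mu_e$ would create arcs in both directions.

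(iii) Each flow path uses at most two edges of $\partial\Gamma$. The reverse of a flow path within $S$ follows arcs, so the path cannot leave a cell and return to it.

\emph{Step 2: The smaller regions.} Fix a cell $\Gamma$ with $A=\Gamma\setminus\{x\}$ nonempty. Put $\ell'_e=2\mu_e$ on edges inside $\Gamma$, and $\ell'_e=3\mu_e$ on $\partial\Gamma$. Contract $\N\setminus A$ to one node $z$, and take a Gomory--Hu tree for the capacities $\ell'$. This is a tree on $A\cup\{z\}$ in which deleting any edge gives a minimum cut between the ends of that edge \cite{gh}. The subtrees at the neighbors $y$ of $z$ partition $A$ into sets $S_y\ni y$ with
\begin{equation}\label{eq:minimal}
\ell'(\partial S_y)\le\ell'(\partial Y)\quad\text{whenever }y\in Y\subseteq A.
\end{equation}
For $Y\subseteq S_y\setminus\{y\}$, applying \eqref{eq:minimal} to $S_y\setminus Y$ gives
\begin{equation*}
\ell'(Y,\N\setminus S_y)\le\ell'(Y,S_y\setminus Y)=2\mu(Y,S_y\setminus Y).
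\end{equation*}
So $(S_y,y,\ell')$ is a region.

Make all these nodes $y$, over all cells, the children of $x$, and set $w_y=\mu(\partial S_y)/7$. Let $B_x$ be $G[S]$ with each $S_y$ contracted to $y$, keeping parallel edges and deleting loops.

\emph{Step 3: Properties (a) and (b).} The subtree of $y$ in $T$ is $S_y$. If the edge above $y$ lies between $i$ and $j$, then $S_y$ separates them, so $\kappa(i,j)\le7w_y$. This is (b).

For (a), let $y\in Y\subseteq S\setminus\{x\}$, put $\theta=\mu(Y,S\setminus Y)$, and let $\Gamma$ be the cell of $y$. Every flow path that meets $Y$ must leave $Y$ to reach $x$. These paths therefore carry at most $2\theta$ in total. By (ii) and (iii),
\begin{equation*}
\mu(Y\cap\Gamma,\N\setminus\Gamma)\le4\theta.
\end{equation*}
Also $\mu(Y\cap\Gamma,\Gamma\setminus Y)\le\theta$. By \eqref{eq:minimal},
\begin{equation*}
2\mu(\partial S_y)\le\ell'(\partial S_y)\le\ell'\big(\partial(Y\cap\Gamma)\big)\le12\theta+2\theta.
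\end{equation*}
Thus $\theta\ge w_y$. Contraction cannot lower a minimum cut, so (a) follows.

\emph{Step 4: Property (c).} We prove by induction on $|S|$ that the following can be routed together in $G[S]$ with load at most $3\mu$:
\begin{itemize}
\item $\ell_e$ units from the inner end of each $e\in\partial S$ to $x$;
\item the demands of all blocks $B_{x'}$ with $x'\in S$.
\end{itemize}
This is trivial for $|S|=1$. Otherwise, take the routings given by induction in the sets $S_y$. Route the first type of demand along $f$, and route each edge of $B_x$ over the corresponding edge of $G$.

An edge $e$ of $B_x$ then carries $|f_e|+\mu_e$. This is at most $3\mu_e$, and at most $2\mu_e$ inside a cell by (i). An edge of $\partial S$ injects at most $3\mu_e$. Hence the traffic on each $e\in\partial S_y$ is at most $\ell'_e$. We can therefore connect all of it to $y$, using the routing already reserved for $e$ in $S_y$. These connections replace the portions of the flow paths inside $S_y$, and extend the edges of $B_x$ to their proper ends. No new load arises inside $S_y$. This completes the induction, and $S=\N$ gives (c). \hfill$\square$

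\subsection{Proof of Theorem~\ref{thm:upper}}

It suffices to schedule contacts on block edges. To perform a contact on $b$, draw a path from the routing of $b$ in Lemma~\ref{lem:dec}(c), and traverse it forward and backward. If every $b$ is used at rate at most $\beta\mu_b$, then every edge $e$ of $G$ is used at rate at most $6\beta\mu_e$.

\emph{Step 1: Preparing the tree.} Call a node \emph{active} if its subtree contains a source. Make each inactive node $y$ a child of its nearest active ancestor $x$. Give it the minimum weight on the old path from $x$ to $y$, and merge its block, if it has one, into $B_x$. Properties (a) and (c) persist. So does (b) when one end of the path is a source, since the old path from a source to $y$ passes through $x$. Now round all weights down to powers of two, which replaces $7$ by $14$ in (b).

We use the heavy--light idea of \cite{st}. A child of $x$, and the edge above it, is \emph{heavy} if its subtree contains more than half of the sources in the subtree of $x$. Otherwise it is \emph{light}. Every non-leaf node is active, and so has at most $\log_2s$ light edges above it. Put $P=\lceil g(s)\rceil$.

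For each weight $w$ that occurs, a \emph{$w$-class} is a nontrivial component of the forest of edges with weight at least $w$. Its \emph{leader} is its top node.

For a non-leaf node $x$ with at least $2^h$ light edges above it, let $K_h(x)$ be the minimum weight among the nearest $2^h$ of these edges. Only $h\in\{0,\dots,P-1\}$ can occur.

\emph{Step 2: The downward schedule.} In each block $B_x$, independently, perform \emph{background} $K$-sweeps from $x$ at Poisson rate $K=\max_yw_y$, where $y$ ranges over the children of $x$. They reach child $y$ at a Poisson rate of at least $w_y$, and use edge $b$ at rate at most $2\mu_b$.

In addition, the leader of each $w$-class emits a \emph{pulse} with period $P/w$ and an independent uniform phase. The pulse moves down through its class. When it arrives at a non-leaf node $x$, the following rules apply in $B_x$.
\begin{enumerate}
\item If $x$ has a heavy child $y$ in the class, perform a $w_y$-sweep at once. It contains $y$, so the pulse arrives at $y$.
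\item If there are $m\ge1$ light edges between the leader and $x$, put $h=\lfloor\log_2m\rfloor$ and perform a $K_h(x)$-sweep at once. The pulse arrives at every child $y$ with $w_y\ge K_h(x)$.
\item At any other child in the class, the pulse arrives with the next background sweep that contains this child. We say that the pulse \emph{waits} on that edge.
\end{enumerate}
Arrival times always refer to these rules, even if the information happens to arrive sooner. Simultaneous sweeps are performed in order of the depth of their blocks.

\emph{Step 3: Contact rates.} Fix $x$. Rules 1 and 2 use at most $P+1$ values of $K$ at $x$: the weight of its heavy child, and the numbers $K_h(x)$. Each value $K$ is used only by classes with $w\le K$. For Rule 2, this holds because the edges that define $K_h(x)$ lie in the class.

Node $x$ belongs to at most one class of each weight $w$, and the pulses of that class arrive at mean rate $w/P$. Since the weights are powers of two, each value $K$ uses edge $b$ at rate at most
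\begin{equation*}
\sum_{w\le K}\frac wP\cdot\frac{2\mu_b}{K}\le\frac{4\mu_b}{P}.
\end{equation*}
Including the background, the total rate is at most $10\mu_b$.

\emph{Step 4: Delays.} Follow a pulse of a $w$-class from the leader to some node of the class. It waits only on light edges. Number the light edges of the path $1,2,\dots$.

Suppose that the pulse waits on edges $m_1+1$ and $m_2+1$, where $2^h\le m_1<m_2<2^{h+1}$. The first is among the $2^h$ light edges that precede the second. By Rule 2, the second has strictly smaller weight than the first. So for each $h$, the waiting edges have distinct weights, all powers of two and at least $w$. Their reciprocals sum to at most $2/w$. Adding light edge number $1$, we obtain
\begin{equation}\label{eq:waits}
\sum_{\text{waiting edges}}\frac1{w_y}\le\frac{2P+1}{w}.
\end{equation}

The waits occur in distinct blocks, and the arrival time at $x$ is independent of the background in $B_x$. Given the earlier waits, the wait above $y$ is therefore exponential with rate at least $w_y$. The mean time until the next pulse is emitted is $P/(2w)$. Hence the mean time from the leader to any node of its class is at most $4P/w$.

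\emph{Step 5: Both directions.} Superpose an independent copy of the downward schedule, with time and the order of simultaneous contacts reversed. By \eqref{eq:a}, this copy carries information from any node of a $w$-class to its leader in mean time at most $4P/w$.

Given a source $r$ and a node $j\neq r$, let $w\ge\kappa(r,j)/14$ be the minimum weight on the path between them. Both lie in one $w$-class. Go from $r$ to the leader in the reversed copy, and then to $j$ in the downward schedule. By independence and stationarity,
\begin{equation*}
a(r,j)\le\frac{8P}{w}\le\frac{112P}{\kappa(r,j)}.
\end{equation*}
The contact rates in $G$ are at most $120\mu_e$. Slowing the schedule by $120$ proves the theorem, since $P\le2g(s)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:periodic}}

Use the construction above with $s=n$. We give each pulse a deadline and repair the rare failures. A similar combination of sampling and repair appears in \cite{bo}.

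\emph{Step 1: Deadlines.} Let $W$ be the total wait of a pulse of a $w$-class on its way to a given node. Since $(1-t/2)^{-1}\le2^t$ on $[0,1]$, \eqref{eq:waits} gives
\begin{equation*}
\E\,e^{wW/2}\le\prod_{\text{waiting edges}}\Big(1-\frac{w}{2w_y}\Big)^{-1}\le2^{2P+1}.
\end{equation*}
Set the deadline $6P/w$ after the emission. The node is \emph{late} with probability
\begin{equation*}
\Prob(W>6P/w)\le2^{2P+1}e^{-3P}\le2^{-P}.
\end{equation*}

\emph{Step 2: Repair.} At the deadline, process the non-leaf nodes $x$ of the class from the top down. Delete from $B_x$ all edges of weight below $w/n^2$. A block has at most $\binom n2$ edges, so every child in the class keeps connectivity at least $w/2$ to $x$. In what remains, draw an independent tree from Lemma~\ref{lem:tree} with $K=w/2$. It contains all children in the class.

Walk around this tree from $x$, using each edge twice. Cut the walk at its first visit to each child in the class, and discard the final piece. Perform, in order, exactly those pieces that end at a late child. Each piece starts at a node that was on time or has already been repaired. So the whole class has the information by the deadline. Rules 1--3 continue to run unchanged.

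The tree is independent of the set of late nodes. One repair therefore uses edge $b$ at most $2^{1-P}\min\{1,4\mu_b/w\}$ times in expectation, and never if $w>n^2\mu_b$. The total rate of repairs on $b$ is at most
\begin{align*}
\frac{2^{1-P}}{P}\sum_{w\le n^2\mu_b}\min\{w,4\mu_b\}
&\le2^{1-P}(8\log_2n+6)\mu_b\\
&\le16\mu_b,
\end{align*}
because $2^P\ge\log_2(4n)$.

Almost surely, every closed interval of length $7P/w$ now contains a journey from the leader of a $w$-class to each of its nodes. Add the reversed copy, giving it precedence in ties, and pass to $G$. The rates are at most $6\cdot2\cdot26\,\mu_e=312\mu_e$. Almost surely, every closed interval of length $196P/\kappa(i,j)$ contains a journey from $i$ to $j$.

\emph{Step 3: Periodicity.} Fix $\tau\ge2/\min_e\mu_e$, and concatenate $N$ independent samples of this schedule on $(0,\tau)$. By the law of large numbers, for large $N$ some realization has the window property in every sample and uses each $e$ at most $313\mu_eN\tau$ times. At the start of each sample, contact the edges of a spanning tree from the leaves to the root and back. This gives a journey between every two nodes and adds a rate of at most $\mu_e$.

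Repeat the result with period $N\tau$. Every closed interval either lies inside one sample or contains one of the added traversals. Slowing the timetable by $314$ proves the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix an integer $L\ge1$, and put
\begin{gather*}
p=81L,\qquad Q=16p,\qquad \varepsilon=1/1100,\\
Z=1101L,\qquad M=2^{p+Z}.
\end{gather*}
We construct a network with unit budgets in which no feasible schedule satisfies
\begin{equation}\label{eq:hyp}
a(i,j)\le L/\kappa(i,j)\quad\text{for all }i\ne j.
\end{equation}

\emph{Step 1: The network.} We use a wide version of the diamond graph of \cite{iw}. Let $D_0$ be a single edge, one end of which is the \emph{entrance} $o$. Obtain $D_{h+1}$ from $D_h$ by replacing every edge with $Q$ internally disjoint paths of length two. A \emph{gadget} is a copy of $D_M$. It has $\Lambda=(2Q)^M$ edges. For $0\le k<M$, let $Y_k$ be the set of nodes created when $D_{M-k}$ is formed. We need two facts.
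\begin{enumerate}
\item[(D1)] $\kappa(o,y)\ge Q^k$ for all $y\in Y_k$.
\item[(D2)] A connected subgraph of the gadget that contains $o$ and at least half of $Y_k$ has at least $\Lambda/(4Q^k)$ edges.
\end{enumerate}
To see these, note that $D_M$ is $D_{M-k}$ with each edge replaced by $D_k$. The ends of $D_k$ are joined by $Q^k$ edge-disjoint paths, which gives (D1). They are also at distance $2^k$. So a path from $y\in Y_k$ to $o$ uses at least $2^k$ edges of the two copies of $D_k$ at $y$. Different nodes of $Y_k$ have different copies, and $|Y_k|=Q(2Q)^{M-k-1}$. This gives (D2).

Start with one gadget. At every node of $\bigcup_kY_k$, attach a new gadget by its entrance, and continue until there are $M$ generations of gadgets. Assume that a feasible schedule on this network satisfies \eqref{eq:hyp}.

\emph{Step 2: Tokens.} We descend through the network from the first entrance. A \emph{move of level $k$} goes from the entrance of a gadget to a node in its set $Y_k$.

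A \emph{token} $(r,k)$ consists of a node $r$ that we have visited and a level $k$. It is \emph{valid} if all moves since $r$ had level at least $k$. At the current node $o$, its \emph{value} is $Q^ka(r,o)$. By (D1) and \eqref{eq:hyp}, a valid token has value at most $L$. Its value never decreases under a move, because every journey from $r$ to the next node passes through $o$.

\begin{lemma}\label{lem:burst}
Given $p$ valid tokens with distinct levels at an entrance $o$, there are one of these tokens, say $(r,k)$, and a move of level $k$ that raises its value by at least $\varepsilon$.
\end{lemma}

\begin{proof}
Suppose not. Fix one of the tokens $(r,k)$ and a time $t$, and put $w=Q^k$. Let $\sigma$ and $\sigma_y$ be the earliest arrival times at $o$ and at $y\in Y_k$ of journeys that leave $r$ at or after $t$. Then $\sigma_y\ge\sigma$ and
\begin{equation*}
\E(\sigma-t)\le L/w,\qquad\E(\sigma_y-\sigma)<\varepsilon/w.
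\end{equation*}
By Markov's inequality, $\sigma-t\le4L/w$ with probability at least $3/4$. Each $y$ has $\sigma_y-\sigma>8\varepsilon/w$ with probability at most $1/8$. So with probability at least $3/4$, at least half of $Y_k$ is reached by time $\sigma+8\varepsilon/w$.

The gadget edges contacted during $[\sigma,\sigma_y]$ connect $o$ to $y$, since any excursion out of the gadget returns through the same node. Call a closed interval a \emph{level-$k$ burst} if it has length $8\varepsilon/w$ and contains at least $\Lambda/(4w)$ contacts of this gadget. By (D2), the interval $[t,t+5L/w)$ contains such a burst with probability at least $1/2$.

Let $k_0$ be the lowest of the $p$ levels, and put $\tau=5L/Q^{k_0}$. For each of the levels $k$, partition $[0,\tau)$ into half-open \emph{slots} of length $5L/Q^k$. Choose one level-$k$ burst in every slot that contains one. Call a slot \emph{blocked} if it meets a chosen burst of a lower level.

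A lower-level slot consists of at least $Q$ slots of level $k$, and its burst occupies a fraction $8\varepsilon/(5L)$ of it. The fraction of level-$k$ slots that are blocked is therefore always at most
\begin{equation*}
p\Big(\frac{8\varepsilon}{5L}+\frac2Q\Big)<\frac14.
\end{equation*}
In expectation, at least a quarter of the slots of each level contain a burst and are not blocked. The chosen bursts in these slots are pairwise disjoint, over all levels. So the expected number of gadget contacts in $[0,\tau)$ is at least
\begin{equation*}
\sum_k\frac14\cdot\frac{\tau Q^k}{5L}\cdot\frac{\Lambda}{4Q^k}=\frac{81}{80}\Lambda\tau.
\end{equation*}
The budget allows only $\Lambda\tau$, a contradiction.
\end{proof}

\emph{Step 3: Accumulating delay.} The following recursion resembles the binomial trade-off in \cite{bs}. Let $0\le q\le p$ and $0\le z\le Z$. Suppose that we hold $p-q$ valid tokens with distinct levels. Let $I$ be an interval of $2^{q+z}$ levels above all of theirs, and suppose that at least $2^{q+z}$ further moves are available. We claim that at most $2^{q+z}$ moves suffice to reach one of two outcomes:
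\begin{enumerate}
\item[(A)] Some held token has gained at least $\varepsilon$ in value. It is still valid, as are all held tokens of lower level.
\item[(B)] All held tokens are valid, and there is a new valid token with level in $I$ and value at least $z\varepsilon$.
\end{enumerate}

If $z=0$, a token at the current node gives (B). If $q=0$, Lemma~\ref{lem:burst} gives (A). Otherwise we use induction on $q+z$. Apply the claim for $(q,z-1)$ with the lower half of $I$. If (A) occurs, we are done. If (B) occurs, hold the new token as well; its value is at least $(z-1)\varepsilon$. Then apply the claim for $(q-1,z)$ with the upper half of $I$. There are three cases.
\begin{itemize}
\item An originally held token gains $\varepsilon$. This is (A).
\item The added token gains $\varepsilon$. Its value is now at least $z\varepsilon$. It has the highest level among the held tokens, so all of them are valid. This is (B).
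\item The second application ends in (B). This is again (B).
\end{itemize}
The two applications use at most $2^{q+z}$ moves in total, which proves the claim.

Apply the claim at the first entrance with $q=p$, $z=Z$ and $I=\{0,\dots,M-1\}$. No tokens are held, so (B) occurs. This gives a valid token of value at least $Z\varepsilon>L$, which contradicts \eqref{eq:hyp}.

\emph{Step 4: The size of the network.} The network has at most $n_L=(2\Lambda)^{M+1}$ nodes, and
\begin{equation*}
\log_2n_L=(M+1)\big(1+M\log_2(2Q)\big)=2^{O(L)}.
\end{equation*}
Given $s\ge n_1$, choose the largest $L$ with $n_L\le s$. Then $L=\Omega(g(s))$. Make every node of the network a source, and add pendant nodes to reach $n$ nodes and $s$ sources. These nodes create no new journeys or paths between the original nodes, so the argument is unaffected. For $s<n_1$, the theorem follows from Proposition~\ref{prop:cut} after decreasing $c$. \hfill$\square$

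\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{yates} R.~D. Yates, ``The age of gossip in networks,'' in \emph{Proc. IEEE ISIT}, 2021.
\bibitem{fpp} T.~J. Maranzatto and M.~Michelen, ``Age of gossip from connective properties via first passage percolation,'' arXiv:2409.12710, 2024.
\bibitem{nonpoisson} A.~Srivastava and S.~Ulukus, ``Age of gossip in ring networks with non-Poisson updates,'' arXiv:2605.05152, 2026.
\bibitem{exchange} A.~Srivastava and S.~Ulukus, ``Mobility in age-based gossip networks,'' arXiv:2409.18094, 2024.
\bibitem{talak} R.~Talak, S.~Karaman, and E.~Modiano, ``Optimizing information freshness in wireless networks under general interference constraints,'' arXiv:1803.06467, 2018.
\bibitem{multihop} V.~Tripathi, R.~Talak, and E.~Modiano, ``Information freshness in multi-hop wireless networks,'' arXiv:2111.09217, 2021.
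\bibitem{agent} V.~Tripathi, R.~Talak, and E.~Modiano, ``Age optimal information gathering and dissemination on graphs,'' arXiv:1901.02178, 2019.
\bibitem{perpetual} A.~L. Liestman and D.~Richards, ``Perpetual gossiping,'' \emph{Parallel Process. Lett.}, vol.~3, 1993.
\bibitem{hasan} I.~Hasan and A.~Arafa, ``Version age of information with contact mobility in gossip networks,'' arXiv:2509.15184, 2025.
\bibitem{bfj} J.~Bang-Jensen, A.~Frank, and B.~Jackson, ``Preserving and increasing local edge-connectivity in mixed graphs,'' \emph{SIAM J. Discrete Math.}, vol.~8, pp.~155--178, 1995.
\bibitem{gb} M.~X. Goemans and D.~J. Bertsimas, ``Survivable networks, linear programming relaxations and the parsimonious property,'' \emph{Math. Program.}, vol.~60, 1993.
\bibitem{gh} R.~E. Gomory and T.~C. Hu, ``Multi-terminal network flows,'' \emph{J. SIAM}, vol.~9, pp.~551--570, 1961.
\bibitem{racke} H.~R\"acke, ``Minimizing congestion in general networks,'' in \emph{Proc. IEEE FOCS}, 2002.
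\bibitem{li} S.~Li and B.~Laekhanukit, ``Polynomial integrality gap of flow LP for directed Steiner tree,'' arXiv:2110.13350, Theorem~2.1. Preliminary version in \emph{Proc. ACM-SIAM SODA}, 2022.
\bibitem{st} D.~D. Sleator and R.~E. Tarjan, ``A data structure for dynamic trees,'' \emph{J. Comput. Syst. Sci.}, vol.~26, 1983.
\bibitem{bo} T.~Bosman and N.~Olver, ``Improved approximation algorithms for inventory problems,'' in \emph{Proc. IPCO}, 2020.
\bibitem{iw} M.~Imase and B.~M. Waxman, ``Dynamic Steiner tree problem,'' \emph{SIAM J. Discrete Math.}, vol.~4, 1991.
\bibitem{bs} J.~L. Bentley and J.~B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol.~1, 1980.
\end{thebibliography}

\end{document}
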